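\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ms}{M^\star}
\newcommand{\out}{\widehat\pi}
\newcommand{\alg}{\textsf{CTSM}}
\allowdisplaybreaks

\title{Offline Learning of Nash Equilibria with Polylogarithmic\\ Dependence on the Number of Players}
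\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the offline learning of Nash equilibria in $m$-player general-sum Markov games with $S$ states, horizon $H$ and unilateral coverage coefficient $C$. The guarantee of Cui and Du requires $\widetilde O(H^4S^2C\sum_jA_j/\epsilon^2)$ samples, where $A_j$ counts the actions of player $j$. We improve it to $\widetilde O(H^3SC\kappa/\epsilon^2)$. The new parameter $\kappa\le\sum_jA_j$ counts the actions that the covered equilibrium plays with small but positive probability. The hidden factors are polylogarithmic in $m$, and the algorithm knows neither $C$ nor $\kappa$. The parameter $\kappa$ is constant when the nonzero action probabilities are bounded below, and logarithmic when every player explores in the data. In every normal-form game it is $O(C)$, which yields the minimax rate $\widetilde\Theta(C\min\{C,\sum_jA_j\}/\epsilon^2)$ for a known behavior strategy. For Markov games, a lower bound shows that the joint dependence on $H,S,C,\kappa$ and $\epsilon$ is optimal up to logarithms. The main step is an entropy bound for the set of product strategies that one data distribution can cover.
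\end{abstract}

\section{Introduction}

Offline multi-agent reinforcement learning (RL) seeks an equilibrium of an unknown game from logged play. The usual model is a general-sum Markov game, and the usual target is a Nash equilibrium (NE). The data must cover both an NE and its single-player deviations, a condition called unilateral coverage \citep{cui2022offline,zhong2022}.

The number of players is a central obstacle, because there are $\prod_jA_j$ joint actions. \citet{cui2022strategy} replaced this product by the sum $A=\sum_jA_j$. For a strategy class $\Pi$, their Theorem 3 bounds the total gain available from deviations by
\begin{equation}\label{eq:old}
\Gap(\out)\le\min_{\pi\in\Pi}\Big[\Gap(\pi)+4m\sqrt{H^4S^2\,\widehat C(\pi)\log(\cN(\Pi))\,\iota/n}\Big].
\end{equation}
Here $\widehat C$ is the empirical coverage coefficient, $\cN(\Pi)$ is a covering number, and $\iota=32\log(16mSHn\prod_jA_j/\delta)$. For the unrestricted class, $\log\cN(\Pi)$ is of order $A$ up to logarithms, and $\iota$ also grows linearly in $m$. They left open the minimax rate and the necessity of the covering number. Since a product strategy has about $A$ parameters per state, one might expect the factor $A$ to be unavoidable.

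\begin{center}
\emph{For a given coverage coefficient, must the cost of learning an NE grow linearly with the number of players?}
\end{center}

We show that it must only when the covered equilibrium uses many rare actions.

\subsection{Main Novelties and Contributions}

\textbf{1. A sharper guarantee for general-sum Markov games.}
We prove \eqref{eq:old} with $H^4S^2\log(\cN(\Pi))\iota$ replaced by $H^3S\kappa(\pi)$ times a polylogarithm of $S,H,A,\widehat C(\pi)$ and $1/\delta$ (Theorem \ref{thm:main}). The \emph{rarity index} $\kappa(\pi)$ lies between $1$ and $A$. The same theorem improves the error term of \eqref{eq:old} by a factor of order at least $\sqrt{SH}$ for every nontrivial class $\Pi$, whatever the value of $\kappa$.

\noindent\textbf{2. Polylogarithmic dependence on the number of players.}
We bound $\kappa$ under any one of three conditions, which concern the equilibrium, the game and the data respectively (Proposition \ref{prop:kappa}). One of them holds in every normal-form game. In these cases, for given $C$, the cost of making each player $\epsilon$-optimal is polylogarithmic in $m$.

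\noindent\textbf{3. Matching lower bounds.}
The rate $H^3SC\kappa/\epsilon^2$ is optimal up to logarithms at every order of magnitude of $\kappa$ (Theorem \ref{thm:lower}). With $H\ge3$, a nearly linear dependence on $m$ can be necessary even for binary actions and constant $C$. Some condition in the preceding item is therefore needed.

All our results are statistical. Like the general-sum algorithm of \citet{cui2022strategy}, ours is not computationally efficient.

\subsection{Technical Overview of the Entropy Bound}

A pessimistic learner needs accurate estimates only for the strategies that the data cover, and there may be few of these. Suppose $m$ players with two actions each are logged uniformly. A product strategy with biases $\theta\in[-1,1]^m$ has maximal density ratio $\prod_j(1+|\theta_j|)$. Coverage thus forces $\|\theta\|_1\le\log_2C$, and the Euclidean entropy of this ball is logarithmic in $m$.

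Now suppose each player takes its second action with some probability in $[0,1/m]$. The whole $m$-dimensional family lies below one measure of mass $(1+1/m)^m\le e$. Here the players resemble a single player with $m$ actions.

Lemma \ref{lem:entropy} shows that rare actions are the only source of such large families, even for arbitrarily correlated data. Its entropy bound is polynomial in the inverse accuracy, so we combine it with chaining. We test candidate games on clipped increments, pooled over all states of a timestep. Pooling saves a factor $S$, and a variance argument saves a factor $H$.

\subsection{Related Work}

\textbf{Multi-agent RL.}
For discounted two-player zero-sum games, \citet{yan2022} obtain the offline minimax rate $C_{\rm clipped}S(A_1+A_2)/((1-\gamma)^3\epsilon^2)$ under a clipped coefficient. \citet{zhang2023} treat general-sum games with function approximation and a weaker coverage condition. In the tabular case they essentially recover the rate of \eqref{eq:old}. \citet{chen2026} study the different problem of KL-regularized general-sum games. Online, coarse correlated equilibria can be learned at a cost proportional to $\max_jA_j$ \citep{jin2021,song2021}.

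\noindent\textbf{Single-agent RL.}
The offline rate for one player is $H^3SC/\epsilon^2$ \citep{xie2021,li2022}. We borrow pessimism over a set of models from \citet{uehara2021} and weighted tests of Bellman residuals from \citet{zanette2022}. The total-variance argument goes back to \citet{azar2013}, and the waiting state in our lower bound to \citet{domingues2021}. Minimizing an upper estimate of the gap is the approach of \citet{cui2022strategy}.

\noindent\textbf{Entropy and Uniform Estimation.}
The mass of the upper envelope of a family of distributions is its Shtarkov sum. \citet{mourtada2023} characterizes its logarithm for Gaussian location families by covering numbers and local Gaussian widths. Lemma \ref{lem:entropy} is a discrete counterpart of one direction of that result. Our clipped tests follow \citet{catoni2012}, and the use of robust estimates along a chain follows \citet{bartl2025}.

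\section{Preliminaries}

\textbf{Notations.}
We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. The notation $\widetilde O$ in our results hides powers of
\[L_C:=\log(8SHAC/\delta),\qquad\text{where } A=\textstyle\sum_jA_j\ge2,\quad C\ge1,\quad\delta\in(0,1).\]
A product distribution $\sigma$ on $\cA=\prod_j\cA_j$ has $A$ \emph{coordinates} $\sigma_i=\sigma_j(a)$, indexed by $i=(j,a)$. Inequalities between measures are pointwise.

\noindent\textbf{General-sum Markov Game.}
A game $M$ has state space $\cS$ and starts at a fixed state $s_1$. At step $h\in[H]$, the state $s$ and joint action $\ba$ generate rewards $\br\in[0,1]^m$ and a next state $s'$ with law $M_h(\cdot|s,\ba)$. The true game is $\Ms$.

A strategy $\pi$ assigns a product distribution $\pi_h^s$ to each $(h,s)$. In $\Ms$, let $V^\pi_{h,j}$ be the value function of player $j$ and $d_h^\pi$ the law of $(s_h,\ba_h)$. The \emph{unilateral strategies} of $\pi$ are those of the form $(\pi_j',\pi_{-j})$, including $\pi$ itself. The gain of player $j$ is $\max_{\pi_j'}V_{1,j}^{\pi_j',\pi_{-j}}(s_1)-V^\pi_{1,j}(s_1)$, and a deterministic $\pi_j'$ attains it. We write $\Gap(\pi)$ for the sum of the gains and $\Gap_\infty(\pi)$ for the largest one. A superscript $M$ denotes the same quantities in another game $M$.

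\noindent\textbf{Offline Data.}
For each $h$ we observe $n$ tuples $z_h^i=(s_h^i,\ba_h^i,\br_h^i,s_h'^{\,i})$.

\begin{assumption}\label{asp}
One of the following holds for all $h$.

(U) \emph{Unknown behavior.} Given $(s_h^i,\ba_h^i)_{i\le n}$, the outcomes $(\br_h^i,s_h'^{\,i})$ are independent with laws $\Ms_h(\cdot|s_h^i,\ba_h^i)$. Then $N_h(s,\ba)$ denotes the number of occurrences of $(s,\ba)$ at step $h$.

(K) \emph{Known behavior.} Given $(s_h^i)_{i\le n}$, the tuples are independent, the actions follow a known and possibly correlated law $\beta_h(\cdot|s_h^i)$, and the outcomes follow $\Ms_h$. Then $N_h(s,\ba):=|\{i:s_h^i=s\}|\,\beta_h(\ba|s)$.
\end{assumption}

Setting (U) is that of \eqref{eq:old}. We need no independence across steps, so independent trajectories are allowed. Put $\widehat d_h=N_h/n$. When the pairs $(s_h^i,\ba_h^i)_{i\le n}$ are i.i.d., call their law $d_h$. The empirical and population coefficients are
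\[\widehat C(\pi)=\sup\frac{d_h^\sigma(s,\ba)}{\widehat d_h(s,\ba)},\qquad C(\pi)=\sup\frac{d_h^\sigma(s,\ba)}{d_h(s,\ba)}.\]
Both suprema run over $h,s,\ba$ and the unilateral strategies $\sigma$ of $\pi$, with $0/0=0$.

\noindent\textbf{Pre-specified Strategy Class.}
The learner receives a nonempty closed class $\Pi$, which may be the class $\Pi^{\rm full}$ of all strategies. Let $\cN_*(\Pi)$ be the least integer such that each set $\{\pi_h:\pi\in\Pi\}$ splits into at most that many cells, within which $\|\pi^s_{h,j}-\tilde\pi^s_{h,j}\|_1\le2/(mAH)$ for all $s,j$. A grid gives $\log\cN_*(\Pi)\lesssim SA\log(AH)$. Also
\[\log\cN_*(\Pi)\le\min\{\log|\Pi|,\ S\log\cN(\Pi)\},\]
because $\cN(\Pi)$ in \eqref{eq:old} bounds, at each state, the size of a cover of radius $1/(mAH^2n^2)$ per player.

\begin{definition}[Rarity index]
For a product distribution $\sigma$, let
\[\kappa(\sigma)=\min\big\{k\in\{1,2,\dots\}:\ |\{i:0<\sigma_i<1/k\}|\le k\big\}.\]
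Let $\eta=1/(SHA^2)$, and let $\cS_h(\pi)$ contain the states that some unilateral strategy of $\pi$ reaches at step $h$ with probability at least $\eta$. Set $\kappa_h^\pi(s)=\kappa(\pi_h^s)$ on $\cS_h(\pi)$ and $\kappa_h^\pi(s)=1$ elsewhere. The rarity index of $\pi$ is the average $\kappa(\pi)=\frac1{SH}\sum_{h,s}\kappa_h^\pi(s)$.
\end{definition}

The condition defining $\kappa(\sigma)$ also holds for every larger $k$.

\begin{proposition}\label{prop:kappa}
Always $1\le\kappa(\pi)\le A$. Moreover, let $p\in(0,1]$.
\begin{enumerate}
\item[(a)] If all nonzero coordinates of $\pi$ are at least $p$, then $\kappa(\pi)\le\lceil1/p\rceil$.
\item[(b)] If $d_h^\pi(s)\ge p/S$ for all $h$ and $s\in\cS_h(\pi)$, then $\kappa(\pi)\le5C(\pi)/p$.
\item[(c)] If $d_h(s,\ba)\ge p\sum_{a_j'}d_h(s,a_j',\ba_{-j})$ for all $h,s,\ba,j$, then $\kappa(\pi)\le\lceil(4/p)\log(C(\pi)/\eta)\rceil$.
\end{enumerate}
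Parts (b) and (c) remain true with $(\widehat d_h,\widehat C)$ in place of $(d_h,C)$.
\end{proposition}

Condition (b) holds for every strategy if all transition probabilities are at least $p/S$. It holds with $p=1$ in normal-form games, where $H=S=1$. Condition (c) holds when the logged players act independently and give every action probability at least $p$, and it survives the pooling of such logs.

\section{An Improved Algorithm for Offline General-sum Markov Games}\label{sec:alg}

The algorithm keeps the games that pass a family of tests and minimizes the largest gap among them. Fix a step $h$, which we suppress where possible. For a bounded function $F(s,\ba,\br,s')$ define
\[M[F]=\sum_{s,\ba}\E_{(\br,s')\sim M_h(\cdot|s,\ba)}F(s,\ba,\br,s'),\qquad\|F\|_M^2=M[F^2/N_h].\]
The seminorm is used only for functions that vanish wherever $N_h=0$.

A \emph{residual} is a function $f=(r_j+V'(s')-V(s))/H$ with $j\in[m]$, $V\in[0,H]^{\cS}$ and $V'\in[0,H-1]^{\cS}$. Let $\cF$ consist of the residuals and their squares. All of these take values in $[-1,1]$.

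For $C\in\{1,2,4,\dots\}$, a \emph{$C$-covered weight} is a function
\[w(s,\ba)=q(s)\sigma^s(\ba)\le C\,\widehat d_h(s,\ba),\]
where $q\ge0$, $\sum_sq(s)\le1$ and each $\sigma^s$ is a product distribution. We use two types of weight classes, each with a complexity $D$.
\begin{itemize}
\item For an integer $K\in[S,SA]$, the class $\cW(h,C,K)$ contains the $C$-covered weights with $\sum_{s:q(s)\ge\eta}\kappa(\sigma^s)\le K$. Its complexity is $D=KL_C^7$.
\item The class $\cW(h,C,\Pi)$ contains the $C$-covered weights for which $\sigma$ is $\pi_h$, or a deterministic one-player deviation from $\pi_h$, for some $\pi\in\Pi$. Its complexity is $D=SL_C+\log\cN_*(\Pi)$.
\end{itemize}

\begin{proposition}\label{prop:nets}
Each weight class admits finite sets of functions $\cT_0,\cT_1,\dots$, depending on the data only through $N_h$, such that $\sum_{l\ge0}2^{-l}\sqrt{\log|\cT_l|}\lesssim\sqrt D$ and the following holds. For every $w$ in the class, $f\in\cF$ and $l\ge0$, some $F_l\in\cT_l$ satisfies
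\begin{equation}\label{eq:net}
\|F_l-wf\|_M^2\lesssim4^{-l}\,\frac Cn\Big(M[wf^2]+\frac1H\Big)\quad\text{for all games }M.
\end{equation}
\end{proposition}

Put $\cT_{-1}=\{0\}$ and $x_l=\log|\cT_l|+\log|\cT_{l-1}|+2L_C+l$. Let $\phi$ be the projection onto $[-1,1]$. For each $l\ge0$, $F\in\cT_l$, $F'\in\cT_{l-1}$ and $t\in[H]$, set $G=t2^l\sqrt{nx_l/C}\,(F-F')$. A game $M$ passes the corresponding test if
\begin{equation}\label{eq:test}
\bigg|\sum_{i=1}^n\phi\Big(\frac{G(z_h^i)}{N_h(s_h^i,\ba_h^i)}\Big)-M[G]\bigg|\le\|G\|_M^2+x_l .
\end{equation}

\begin{algorithm}[h]
\caption{\textbf{C}hained \textbf{T}ests + \textbf{S}urrogate \textbf{M}inimization (\alg)}
\begin{algorithmic}
\STATE Input: the data, the class $\Pi$ and the confidence level $\delta$.
\STATE Let $\cM$ be the set of games that pass all tests \eqref{eq:test} of all weight classes.
\STATE Return a minimizer $\out$ over $\Pi$ of $\sup_{M\in\cM}\Gap^M(\pi)$, or any member of $\Pi$ if $\cM$ is empty.
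\end{algorithmic}
\end{algorithm}

The minimizer exists because $\Pi$ is compact and the gaps are uniformly Lipschitz in $\pi$.

\subsection{Sample Complexity Guarantees for \alg}

Define
\[\Gamma(\pi,C)=\min\Big\{\kappa(\pi)L_C^7,\ \ L_C+\frac{\log\cN_*(\Pi)}S\Big\}.\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, with probability at least $1-\delta$, every $\pi\in\Pi$ with $\widehat C(\pi)<\infty$ satisfies
\[\Gap(\out)\le\Gap(\pi)+c\,m\sqrt{\frac{H^3S\,\widehat C(\pi)\,\Gamma(\pi,\widehat C(\pi))}{n}},\]
where $c$ is an absolute constant. If \alg{} is run with $\Gap_\infty$, the same bound holds for $\Gap_\infty$ without the factor $m$.
\end{theorem}

In setting (U), a finite $\widehat C(\pi)$ is at most $n$, so $\Gamma\lesssim\iota+\log\cN(\Pi)$. This gives the saving of $\sqrt{SH}$ over \eqref{eq:old} whenever $\cN(\Pi)\ge2$. For a finite class, the product $S^2\log|\Pi|$ becomes the sum $S+\log|\Pi|$, up to logarithms. The absence of $\log n$ from $\Gamma$ matters, since observing every relevant joint action may take exponentially many samples.

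\begin{theorem}\label{thm:pop}
Suppose that for each $h$ the pairs $(s_h^i,\ba_h^i)$ are i.i.d.\ with law $d_h$. In setting (K), Theorem \ref{thm:main} holds for every $n$ with $C(\pi)$ in place of $\widehat C(\pi)$. In setting (U), the same is true when $n\ge8\log(2SH\prod_jA_j/\delta)/p_{\min}$, where $p_{\min}$ is the smallest positive value of any $d_h(s,\ba)$.
\end{theorem}

Up to a constant, the condition on $n$ in setting (U) is that of Theorem 4 in \citet{cui2022strategy}. Combining Theorem \ref{thm:pop} with Proposition \ref{prop:kappa} gives the following.

\begin{corollary}\label{cor}
In setting (K) of Theorem \ref{thm:pop}, take $\Pi=\Pi^{\rm full}$ and let $\pi^*$ be an NE with $C(\pi^*)\le C$. Then $\Gap_\infty(\out)\le\epsilon$ with probability at least $1-\delta$ using
\[n=\widetilde O\big(H^3SC\kappa(\pi^*)/\epsilon^2\big).\]
This is $\widetilde O(H^3SC/(p\epsilon^2))$ under condition (a) or (c), and $\widetilde O(H^3SC\min\{C/p,A\}/\epsilon^2)$ under condition (b). In every normal-form game it is $\widetilde O(C\min\{C,A\}/\epsilon^2)$.
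\end{corollary}

The coefficient $C$ may itself grow with $m$, but it need not. In a normal-form game with binary actions and uniform logging, $C(\pi^*)\le2\exp(2\sum_j|\pi_j^*(1)-1/2|)$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $m\ge3$ players have $B\ge2$ actions each. Let $k$ be an integer with $1\le k\le A/64$, and let $0<\epsilon\le c_2/\log(2k)$. Assume one of:
\begin{enumerate}
\item[(i)] $H\ge3$, $S\ge4$ and $C\ge c_1A$;
\item[(ii)] $H\ge3$, $S\ge4$, $C\ge c_1B$ and $k\ge B$;
\item[(iii)] $H=S=1$ and $C\ge c_1(B+k)$.
\end{enumerate}
There are distributions $d_h$ and a finite family of games, each with an NE $\pi^*$ satisfying $C(\pi^*)\le C$, and also $\kappa(\pi^*)\le k$ in cases (i) and (ii), for which the following holds. Suppose all tuples are drawn independently and
\[n\le c_2\,\frac{H^3SCk}{\epsilon^2\log(2k)}.\]
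Then every algorithm, even one that knows the $d_h$, has $\Gap_\infty(\out)\ge\epsilon$ with probability at least $1/9$ on some game in the family. In case (i), $\Gap(\out)\ge\min\{1/4,m\epsilon\}$ on the same event.
\end{theorem}

Case (i) matches Theorem \ref{thm:pop} up to logarithms, including the factor $m$ for the summed gap. Case (ii) with $B=2$ and $k=\lfloor m/32\rfloor$ shows that constant coverage alone does not remove the dependence on $m$ in Markov games. Case (iii) with $k=\lfloor\min\{C/(2c_1),A/64\}\rfloor$ matches the normal-form rate of Corollary \ref{cor} whenever $C\ge2c_1B$ and $A\ge64$.

\section{Conclusion}

Under unilateral coverage, the statistical cost of learning an NE is governed by its rare actions rather than by the total number of actions. The resulting rate $H^3SC\kappa/\epsilon^2$ is tight up to logarithms. We have not optimized the power of $L_C$. It remains to find classes of games in which this rate can be attained efficiently, and to extend the entropy bound to function approximation.

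\appendix

\section{Technical Lemmas}

\subsection{Bounds on the Rarity Index}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
The range of $\kappa$ and part (a) follow from the definition. Let $C=C(\pi)<\infty$ and fix $s\in\cS_h(\pi)$. The arguments below apply to any distribution $d_h$, including $\widehat d_h$.

(b) Suppose more than $k$ coordinates of $\pi_h^s$ lie in $(0,1/k)$, and choose a set $R$ of $\lceil k/2\rceil$ of them. For $i=(j,a)\in R$, let $E_i$ be the set of joint actions that use $i$ and no other member of $R$. These sets are disjoint. Let player $j$ follow $\pi$ except that it plays $a$ at $(h,s)$. This unilateral strategy gives $\{s\}\times E_i$ probability at least
\[d_h^\pi(s)\big(1-(|R|-1)/k\big)\ge d_h^\pi(s)/2.\]
Summing the coverage inequalities over $i$ gives $Cd_h(s)\ge kd_h^\pi(s)/4$. Hence $\kappa(\pi_h^s)\le1+4CSd_h(s)/p$. Averaging over $(h,s)$ yields $\kappa(\pi)\le1+4C/p$.

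(c) Take a deviation that reaches $s$ with probability at least $\eta$, and let it revert to $\pi$ at step $h$. Then $\pi_h^s\le(C/\eta)\beta$ for $\beta=d_h(\cdot|s)$. The hypothesis gives $\beta(a_j|a_1,\dots,a_{j-1})\ge p$. The chain rule and the inequality $\KL(P\|Q)\ge\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$ imply
\[\log(C/\eta)\ge\KL(\pi_h^s\|\beta)\ge\frac p4\,\big|\{i:(\pi_h^s)_i\le p/4\}\big|.\]
The integer $k=\lceil(4/p)\log(C/\eta)\rceil$ has $1/k\le p/4$, so at most $k$ coordinates lie below $1/k$.
\end{proof}

\subsection{Entropy of Covered Product Distributions}

We use two standard facts about a bounded set $T\subset\mathbb R^d$ \citep[Chapters 3 and 4]{lt1991}. Let $g$ be a standard Gaussian vector and $\xi$ a vector of independent uniform signs.
\begin{itemize}
\item \emph{Sudakov's inequality.} $T$ splits into at most $\exp\big(c(\E\sup_{t\in T}\langle g,t\rangle)^2/u^2\big)$ sets of Euclidean diameter at most $u$.
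\item \emph{Contraction.} For every $b\in\mathbb R^d$, $\E\sup_{t\in T}\sum_ib_i\xi_it_i\le\|b\|_\infty\,\E\sup_{t\in T}\sum_i\xi_it_i$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
Let $L\ge\max\{2,\log A\}$, let $k\ge1$ be an integer, and let $\mu$ be any measure on $\cA$ of mass at most $e^{2L}$. Let $\cP(\mu,k)$ be the set of product distributions $\sigma\le\mu$ with $\kappa(\sigma)\le k$ whose nonzero coordinates are at least $e^{-2L}$. For $u\in[e^{-2L},1]$, this set splits into at most $\exp(ckL^3/u^2)$ cells such that any $\sigma,\sigma'$ in one cell have the same support and
\[\E_{\ba\sim\sigma}\exp\Big(\frac1u\Big|\log\frac{\sigma(\ba)}{\sigma'(\ba)}\Big|\Big)\lesssim1.\]
\end{lemma}

\begin{proof}
We refine a partition three times and then verify the moment bound.

\emph{Step 1: a coarse cover.}
Let $\rho^2(\sigma,\sigma')=\sum_i(\sqrt{\sigma_i}-\sqrt{\sigma_i'})^2$, and let $\rho_j^2$ be the part of this sum belonging to player $j$. Then
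\[\sum_\ba\min\{\sigma(\ba),\sigma'(\ba)\}\le\sum_\ba\sqrt{\sigma(\ba)\sigma'(\ba)}=\prod_j(1-\rho_j^2/2)\le e^{-\rho^2/2}.\]
Set $J=\lceil2e^{2L}\rceil$, and suppose $\sigma^1,\dots,\sigma^J\in\cP(\mu,k)$ have pairwise $\rho^2\ge2\log J$. Summing the inequality
\[\mu\ge\max_t\sigma^t\ge\sum_t\sigma^t-\sum_{t<t'}\min\{\sigma^t,\sigma^{t'}\}\]
over $\cA$ gives $\mu(\cA)\ge J-(J-1)/2>e^{2L}$, a contradiction. A maximal separated set therefore splits $\cP(\mu,k)$ into fewer than $J$ cells. Each cell has a center $\sigma^0\in\cP(\mu,k)$ with $\rho^2(\sigma,\sigma^0)\lesssim L$ for all its members.

\emph{Step 2: exceptional coordinates.}
Within such a cell, call $i$ \emph{ordinary} for $\sigma$ if $\sigma_i=\sigma_i^0=0$, or if $\sigma_i^0\ge1/k$ and $e^{-u}\le\sigma_i/\sigma_i^0\le e^u$. Call it \emph{exceptional} otherwise. At most $2k$ coordinates have $\sigma_i$ or $\sigma_i^0$ in $(0,1/k)$. Each other exceptional coordinate contributes at least $(1-e^{-u/2})^2/k\ge u^2/(9k)$ to $\rho^2(\sigma,\sigma^0)$. So there are $O(kL/u^2)$ exceptional coordinates.

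Record which they are. For each one, record either that $\sigma_i=0$ or the grid interval of length $u/A$ containing $\log\sigma_i\in[-2L,0]$. There are $\exp(O(kL^2/u^2))$ possible records. Fix a set $\cQ$ of distributions with a common center and record. They have the same support and the same set $R$ of nonzero ordinary coordinates. Any $\sigma,\sigma'\in\cQ$ satisfy $\rho^2(\sigma,\sigma')\lesssim L$ and
\begin{equation}\label{eq:cell}
\begin{aligned}
&\sigma_i\ge1/(ek)\ \text{ and }\ |\log(\sigma_i/\sigma_i')|\le2u&&\text{for }i\in R,\\
&|\log(\sigma_i/\sigma_i')|\le u/A&&\text{for the other nonzero coordinates.}
\end{aligned}
\end{equation}
From now on, sums run over nonzero coordinates.

\emph{Step 3: domination bounds a Gaussian width.}
Fix $\tau\in\cQ$ and put $y_i^\sigma=\log(\sigma_i/\tau_i)\in[-2,2]$. Then
\[\KL(\tau_j\|\sigma_j)=-\sum_a\tau_{ja}y^\sigma_{ja}=\sum_a\tau_{ja}\big(e^{y^\sigma_{ja}}-1-y^\sigma_{ja}\big)\lesssim\rho_j^2(\sigma,\tau),\]
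so $\KL(\tau\|\sigma)\lesssim L$ on $\cQ$.

For signs $\xi$, let $\bar\xi_j=\sum_a\tau_{ja}\xi_{ja}$. Define the product distribution $\tau^\xi$ by
\[\tau^\xi_{ja}=\tau_{ja}\big(1+(\xi_{ja}-\bar\xi_j)/2\big).\]
Its factors are independent random probability vectors with means $\tau_j$. Hence $\E_\xi\tau^\xi(\ba)=\tau(\ba)$. For every $\sigma\in\cQ$,
\[\frac12\sum_i\xi_i\tau_iy_i^\sigma-\sum_j\Big(1-\frac{\bar\xi_j}2\Big)\KL(\tau_j\|\sigma_j)=\E_{\ba\sim\tau^\xi}\log\frac{\sigma(\ba)}{\tau(\ba)}\le\E_{\ba\sim\tau^\xi}\log\frac{\mu(\ba)}{\tau(\ba)}.\]
The right side does not depend on $\sigma$. By Jensen's inequality, its mean over $\xi$ is at most $\log\mu(\cA)\le2L$. Therefore
\[\E\sup_{\sigma\in\cQ}\sum_i\xi_i\tau_iy_i^\sigma\lesssim L.\]
Write $g_i=\xi_i|g_i|$, condition on the $|g_i|$, and apply contraction with $b_i=|g_i|\mathbf 1\{i\in R\}/\sqrt{\tau_i}$. By \eqref{eq:cell},
\[\E\sup_{\sigma\in\cQ}\sum_{i\in R}g_i\sqrt{\tau_i}\,y_i^\sigma\lesssim\sqrt k\,L\;\E\max_i|g_i|\lesssim\sqrt{kL^3}.\]
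Sudakov's inequality splits $\cQ$ into $\exp(O(kL^3/u^2))$ cells within which $\sum_{i\in R}\tau_i(y_i^\sigma-y_i^{\sigma'})^2\le u^2$. These are the final cells, and their total number is as claimed.

\emph{Step 4: the exponential moment.}
For $\sigma,\sigma'$ in a final cell, let $x_i=\log(\sigma_i/\sigma_i')$. By \eqref{eq:cell} and $\sigma_i\le e^2\tau_i$, we have $|x_i|\le2u$ and $\sum_i\sigma_ix_i^2\lesssim u^2$. For each player,
\[0\le\sum_a\sigma_{ja}x_{ja}=\sum_a\sigma_{ja}(e^{-x_{ja}}-1+x_{ja})\lesssim\sum_a\sigma_{ja}x_{ja}^2.\]
Since $e^t\le1+t+2t^2$ on $[-2,2]$ and $u\le1$, it follows that
\[\E_{\ba\sim\sigma}\Big(\frac{\sigma(\ba)}{\sigma'(\ba)}\Big)^{\pm1/u}=\prod_j\sum_a\sigma_{ja}e^{\pm x_{ja}/u}\le\exp\Big(\frac c{u^2}\sum_i\sigma_ix_i^2\Big)\lesssim1.\]
Adding the bounds for the two signs completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:alg}}

For a given weight class, write $L=L_C>2$ and $\lambda=C/n$. Its weights satisfy $w\le\lambda N_h$, and its complexity satisfies $D\ge SL$.

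\subsection{Construction of the Nets}

\begin{proof}[Proof of Proposition \ref{prop:nets}]
Let $\varepsilon=2^{-l}$, and fix one admissible representation $(q,\sigma)$ of each weight. We take $\cT_l$ to be the set of products $w'f'$, where $f'$ and $w'$ range over finite sets constructed below. Each $w'$ will be nonnegative, have mass at most $1$, and satisfy $w'\le2\lambda N_h$.

A grid on $V$ and $V'$ approximates every $f\in\cF$ by some $f'$ with $\|f-f'\|_\infty\le\varepsilon/\sqrt H$. Then $\|w'(f-f')\|_M^2\le2\lambda\varepsilon^2/H$. The grid has log-size $O(S(L+l))$ and contributes $O(\sqrt{SL})$ to the entropy sum. It remains to find $w'$ such that
\begin{equation}\label{eq:goal}
\|(w-w')f\|_M^2\lesssim\lambda\varepsilon^2\big(M[wf^2]+1/H\big).
\end{equation}
For any two functions $w,w'$ of the form $q\sigma$ that are bounded by $2\lambda N_h$, we have
\begin{equation}\label{eq:l1}
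\|(w-w')f\|_M^2\le2\lambda\|w-w'\|_1,\qquad\|w-w'\|_1\le\|q-q'\|_1+\max_s\sum_j\|\sigma_j^s-\sigma_j'^{\,s}\|_1 .
\end{equation}

\emph{Fine scales, $\varepsilon<A^{-1/2}$.}
Group the weights by rounding each $q(s)$ and $\sigma_i^s$ to a grid of step $\varepsilon^2/(SAH)$. Take one representative from each nonempty group. Then $\|w-w'\|_1\le2\varepsilon^2/H$, which gives \eqref{eq:goal}. The log-size is $O(SA(L+l))$. These scales contribute $O(\sqrt{SL})$ to the entropy sum, since the series starts below $A^{-1/2}$ and decays geometrically.

\emph{Coarse scales, $\varepsilon\ge A^{-1/2}$, for $\cW(h,C,\Pi)$.}
Group the weights by $q$ rounded to step $1/(SAH)$, by the cell of $\pi_h$ in the definition of $\cN_*(\Pi)$, and by the deviating player and its actions, if any. A representative has $\|w-w'\|_1\le3/(AH)\le3\varepsilon^2/H$. The log-size is $O(D)$, so these scales contribute $O(\sqrt D)$.

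\emph{Coarse scales, $\varepsilon\ge A^{-1/2}$, for $\cW(h,C,K)$.}
First trim $w$ to a function $\bar w$ as follows. Delete the states with $q(s)<\eta$. At each remaining state, condition $\sigma^s$ on the event that no player takes an action of probability below $\eta$. This is a product event of probability at least $1-A\eta\ge1/2$. The result $\bar\sigma^s$ is thus a product distribution with $\bar\sigma^s\le2\sigma^s$. Each coordinate either vanishes or does not decrease, so $\kappa(\bar\sigma^s)\le k_s:=\kappa(\sigma^s)$. Moreover,
\[\bar w\le2w,\qquad\|w-\bar w\|_1\le(S+2A)\eta\le3\varepsilon^2/H.\]
By \eqref{eq:l1}, it suffices to approximate $\bar w$.

At each remaining state, $\bar\sigma^s\in\cP(\mu_s,k_s)$ for $\mu_s=2C\widehat d_h(s,\cdot)/\eta$. Indeed, $\mu_s$ has mass at most $2C/\eta\le e^{2L}$, and $\eta\ge e^{-2L}$. Apply Lemma \ref{lem:entropy} with $u=\varepsilon/L\ge e^{-2L}$. Group the weights by their remaining states, the numbers $k_s$, the values $\log q(s)$ rounded to step $u$, and the cells containing the $\bar\sigma^s$. The logarithm of the number of groups is
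\[O(SL+KL^3/u^2)=O(KL^5/\varepsilon^2).\]
There are $O(L)$ coarse scales, so they contribute $O(\sqrt{KL^7})=O(\sqrt D)$.

Let $w'$ be the trimmed version of the representative of the group of $w$. It has the same support as $\bar w$, and $X=|\log(\bar w/w')|$ satisfies $\sum_{s,\ba}\bar w\,e^{X/u}\lesssim1$. On this support,
\[(\bar w-w')^2/N_h\le2\lambda\max\{\bar w,w'\}X^2\le2\lambda\,\bar w\,X^2e^X.\]
Where $X\le\varepsilon$, we have $X^2e^X\le e\varepsilon^2$. Where $X>\varepsilon$, we have
\[X^2e^X\le\varepsilon^2e^{2X/\varepsilon}\le\varepsilon^2e^{2-L}e^{X/u}.\]
Using $f^2\le1$ on the second region gives $\|(\bar w-w')f\|_M^2\lesssim\lambda\varepsilon^2(M[\bar wf^2]+e^{-L})$. Since $\bar w\le2w$ and $e^{-L}\le1/H$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The Confidence Set}

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/2$, we have $\Ms\in\cM$.
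\end{lemma}

\begin{proof}
Fix $h$ and condition as in Assumption \ref{asp}. This fixes $N_h$ and all tests at step $h$. For one test, the variables $Z_i=G(z_h^i)/N_h(s_h^i,\ba_h^i)$ are independent. In both settings,
\[\sum_i\E Z_i=\Ms[G],\qquad\sum_i\E Z_i^2=\|G\|_{\Ms}^2.\]
The inequality $e^{\phi(z)}\le1+z+z^2$ holds for all real $z$, and $\phi$ is odd. Therefore
\[\E\exp\Big(\pm\sum_i\phi(Z_i)\Big)\le\exp\big(\pm\Ms[G]+\|G\|_{\Ms}^2\big).\]
By Markov's inequality, $\Ms$ fails the test with probability at most $2e^{-x_l}$. The total over one class is at most $\sum_l2He^{-2L_C-l}\le e^{-L_C}$. There are at most $2SHA$ classes for each $C$, and $\sum_{C\in\{1,2,4,\dots\}}2SHAe^{-L_C}=\delta/2$.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose $\Ms,M\in\cM$. Let $w$ belong to a weight class, put $\alpha=CD/n$, and let $f$ be a residual. Then
\[|M[wf]-\Ms[wf]|\lesssim\sqrt{\alpha\big(\Ms[wf^2]+1/H\big)}+\alpha.\]
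\end{lemma}

\begin{proof}
First take any $f\in\cF$, and put $\bar v=M[wf^2]+\Ms[wf^2]+1/H\in[1/H,3]$. Let $F_l$ be as in \eqref{eq:net}, with $F_{-1}=0$, and put $I_l=F_l-F_{l-1}$. By \eqref{eq:net}, together with $\|wf\|_M^2\le\lambda M[wf^2]$ when $l=0$,
\[\|I_l\|_M^2+\|I_l\|_{\Ms}^2\lesssim4^{-l}\lambda\bar v.\]
Choose $t=\lceil\bar v^{-1/2}\rceil\in[H]$ and $b=t2^l\sqrt{x_l/\lambda}$. Both games pass the test with $G=bI_l$, so
\[|M[I_l]-\Ms[I_l]|\le b\big(\|I_l\|_M^2+\|I_l\|_{\Ms}^2\big)+\frac{2x_l}b\lesssim2^{-l}\sqrt{\lambda x_l\bar v}.\]
By Cauchy--Schwarz, $|M[F_l-wf]|\le\sqrt n\,\|F_l-wf\|_M\to0$, and likewise for $\Ms$. Since $\sum_l2^{-l}\sqrt{x_l}\lesssim\sqrt D$, summing over $l$ gives
\begin{equation}\label{eq:chain}
|M[wf]-\Ms[wf]|\lesssim\sqrt{\alpha\bar v}.
\end{equation}
Now let $f$ be a residual. Apply \eqref{eq:chain} to $f^2$ and use $f^4\le f^2$. This gives $\bar v\le2\Ms[wf^2]+1/H+c\sqrt{\alpha\bar v}$, so $\bar v\lesssim\Ms[wf^2]+1/H+\alpha$. Substituting this in \eqref{eq:chain} proves the lemma.
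\end{proof}

\begin{lemma}\label{lem:value}
Suppose $\Ms\in\cM$. Let $\pi\in\Pi$, $C\in\{1,2,4,\dots\}$, $\omega\ge0$ and $\mathcal G_1,\dots,\mathcal G_H\subset\cS$. Assume that every unilateral strategy $\sigma$ of $\pi$ satisfies
\[d_h^\sigma\le C\widehat d_h\ \text{ on }\mathcal G_h\times\cA\ \text{ for all }h,\qquad\sum_hd_h^\sigma(\cS\setminus\mathcal G_h)\le\omega.\]
Put $\alpha=SHC\,\Gamma(\pi,C)/n$. Then $\Gap(\out)\le\Gap(\pi)+cmH(\sqrt\alpha+\alpha+\omega)$. The version for $\Gap_\infty$ holds without $m$.
\end{lemma}

\begin{proof}
Fix $M\in\cM$ and a player $j$. Let $\sigma$ be $\pi$ or a deterministic one-player deviation from it. Let $V_h$ be the value function of player $j$ under $\sigma$ in $M$, and put
\[f_h=\frac{r_j+V_{h+1}(s')-V_h(s)}H,\qquad v_h=\Ms[d_h^\sigma f_h^2],\qquad\mathcal E=\sum_h\sup_{\theta\in[0,1]^{\cS}}\big|\Ms[\theta d_h^\sigma f_h]\big|.\]
Here $d_h^\sigma$ is the occupancy in the true game, and brackets refer to step $h$. Telescoping gives $|V_{1,j}^\sigma(s_1)-V_1(s_1)|\le H\mathcal E$.

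Consider $w=\theta\mathbf 1_{\mathcal G_h}d_h^\sigma$. The Bellman equation in $M$ gives $M[wf_h]=0$. This weight belongs to $\cW(h,C,\Pi)$. It also belongs to $\cW(h,C,K_h)$ with $K_h=\sum_s\kappa_h^\pi(s)$. Indeed, its states of mass at least $\eta$ lie in $\cS_h(\pi)$, and making one player deterministic cannot increase $\kappa$.

Use the type of class with the smaller total complexity $\sum_hD_h$. The numbers $\alpha_h=CD_h/n$ then sum to $\alpha$. Lemma \ref{lem:chain} and Cauchy--Schwarz give
\begin{equation}\label{eq:E}
\mathcal E\lesssim\sum_h\Big(\sqrt{\alpha_h(v_h+1/H)}+\alpha_h\Big)+\omega\le\sqrt{\alpha\Big(1+\sum_hv_h\Big)}+\alpha+\omega.
\end{equation}
To bound the $v_h$, put $U_h=V_h/H$. Since $r_j/H+U_{h+1}(s')\in[0,1]$,
\begin{align*}
f_h^2&=\big(r_j/H+U_{h+1}(s')\big)^2-U_h(s)^2-2U_h(s)f_h\\
&\le U_{h+1}(s')^2-U_h(s)^2+2/H-2U_h(s)f_h.
\end{align*}
Take expectations under $\sigma$ in $\Ms$ and sum over $h$. The squares telescope, and $U_h$ is an admissible choice of $\theta$. Hence $\sum_hv_h\le2+2\mathcal E$. With \eqref{eq:E}, this yields $\mathcal E\lesssim\sqrt\alpha+\alpha+\omega$.

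Best responses can be taken deterministic in both games. So each player's gain at $\pi$ differs between $M$ and $\Ms$ by $O(H(\sqrt\alpha+\alpha+\omega))$. The lemma now follows from
\[\Gap(\out)\le\sup_{M\in\cM}\Gap^M(\out)\le\sup_{M\in\cM}\Gap^M(\pi)\]
and its analogue for $\Gap_\infty$.
\end{proof}

\subsection{Dataset-dependent Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:valid}. Apply Lemma \ref{lem:value} with $\mathcal G_h=\cS$, $\omega=0$, and a power of two $C\in[\widehat C(\pi),2\widehat C(\pi)]$. If $\alpha\le1$, this is the claim. If $\alpha>1$, the claim holds because every gain is at most $H$.
\end{proof}

\subsection{Dataset-independent Bound}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
By the Chernoff bound, a binomial variable with mean $b$ falls below $b/2$ with probability at most $e^{-b/8}$. In setting (U), the condition on $n$ therefore gives $\widehat d_h\ge d_h/2$ for all $h$ with probability at least $1-\delta/2$. Then $\widehat C(\pi)\le2C(\pi)$, and the preceding proof applies.

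In setting (K), let $\mathcal G_h=\{s:nd_h(s)\ge8L_1\}$. Apply the Chernoff bound to the state counts. With probability at least $1-SHe^{-L_1}\ge1-\delta/2$, we have $\widehat d_h\ge d_h/2$ on $\mathcal G_h\times\cA$ for all $h$. Lemma \ref{lem:value} applies with a power of two $C\in[2C(\pi),4C(\pi)]$ and $\omega=8SHC(\pi)L_1/n\lesssim\alpha$. We conclude as before.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}

We construct the games and then show that the data reveal too little about them.

\subsection{The Hard Instances}

Number each player's actions $0,\dots,B-1$. There are $m_0$ \emph{leaders}, where $m_0=\lfloor m/2\rfloor$ in case (i) and $m_0=1$ otherwise. One further player is the \emph{watcher}. Another $m_1=\lceil8k/(B-1)\rceil$ players are \emph{holders}. There are enough players because $(m-m_0-1)(B-1)\ge A/8\ge8k$. Only the leaders and the watcher ever receive nonzero rewards.

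\textbf{Arms.}
Designate $8k$ nonzero actions of the holders as \emph{arms}, number them, and split them into $k$ blocks of eight. A joint action \emph{selects} the lowest-numbered arm that it uses, if there is one. The game has a set of \emph{sites} $(h,s)$, specified below. At each site, an unknown parameter $\theta$ declares one arm in each block \emph{good}.

In $\pi^*$, at a site, each holder plays each of its good arms with probability $1/k$ and plays $0$ otherwise. If holder $j$ has $g_j$ good arms, then no good arm is selected with probability $\prod_j(1-g_j/k)\le1/e$.

Let $\mu$ be the product measure on the holders' actions that gives weight $1$ to action $0$ and weight $1/k$ to each arm. It dominates the holders' strategy for every $\theta$. Its mass is at most $e^8$, and it gives mass at most $e^8/k$ to the selection of any one arm.

\textbf{The watcher.}
Say that \emph{entry} occurs if some leader plays a nonzero action at step $1$. The watcher is paid only at step $1$. It receives an unknown bit $\zeta\in\{0,1\}$ if entry occurs and its own action is nonzero, and it receives $1/2$ otherwise. In $\pi^*$, the leaders and the watcher always play $0$. The watcher therefore has no profitable deviation.

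\textbf{Normal-form game, case (iii).}
The only site is $(1,s_1)$. Set $T=1$ and $\Delta=60\epsilon$. The leader receives $1/2+\Delta/2$ for action $0$. For action $1$ it receives a Bernoulli reward, with mean $1/2$ if a good arm is selected and mean $1/2+\Delta$ otherwise. Its other actions pay $0$. Players with no role play uniformly in $\pi^*$. Since $1/e<1/2$, the strategy $\pi^*$ is an NE.

\textbf{Markov game, cases (i) and (ii).}
The states are $s_1$, two absorbing states $\oplus$ and $\ominus$, and $S'=S-3$ further states. Put
\[H'=\lfloor(H-1)/2\rfloor\ge H/4,\qquad T=H-H'-1\ge H/3,\qquad\Delta=60\epsilon/T.\]
The sites are the $S'$ further states at steps $2,\dots,H'+1$.
\begin{itemize}
\item Without entry, the game moves from $s_1$ to $\oplus$ with probability $1/2+\Delta/2$, and to $\ominus$ otherwise.
\item With entry, it waits at $s_1$ until it moves to a site. The time-dependent transitions make this site uniformly distributed, regardless of later actions.
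\item From a site, it moves to $\oplus$ or $\ominus$. The probability of $\oplus$ is $1/2$ if all leaders play $0$ and a good arm is selected, and $1/2+\Delta$ otherwise.
\item Leader $j$ receives $0$ at step $1$, receives $\mathbf 1\{a_j=0\}$ at steps $2,\dots,H'+1$, and receives $\mathbf 1\{s=\oplus\}$ in the last $T$ steps.
\end{itemize}
Unreachable transitions are fixed arbitrarily. For small $c_2$ we have $T\Delta\le1/4$. After step $1$, action $0$ is then optimal for a leader against any opponents.

In $\pi^*$, all non-holders play $0$ at the sites. Away from the sites, the players other than the leaders and the watcher play $0$ in case (i) and play uniformly in case (ii). Entering is worth at most $H'+T(1/2+\Delta/e)$ to a leader, while staying out is worth $H'+T(1/2+\Delta/2)$. So $\pi^*$ is an NE. Its nonzero coordinates are at least $1/k$, so $\kappa(\pi^*)\le k$.

\textbf{Data distribution.}
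Let $\nu_h(s,\ba)$ be the supremum of $d_h^\sigma(s,\ba)$ over $\theta$ and the unilateral strategies $\sigma$ of $\pi^*$. We bound its mass.

In case (iii), each pure deviation by the leader, the watcher or a holder is dominated, for all $\theta$, by a measure of mass at most $e^8$. There are $(m_1+2)B\le16k+3B$ such deviations. Those of all other players are dominated by one measure of mass at most $Be^8$.

In the Markov game, each of $s_1,\oplus,\ominus$ has $\nu_h$-mass at most $A$ in case (i) and at most $3B$ in case (ii). The sites are reached only when a leader deviates, so their total $\nu_h$-mass is at most $m_0Be^8$.

For large $c_1$, the mass of $\nu_h$ is thus at most $C$ in every case. Let $d_h$ be $\nu_h/C$ with the remaining probability placed on $(s_1,\mathbf 0)$. Then $C(\pi^*)\le C$. The reward $\zeta$ is never observed, because it requires two players to deviate.

Call a sample \emph{informative} for an arm at a site if it occurs at that site, selects that arm, and has the leader playing $1$ in case (iii), or all leaders playing $0$ otherwise. Only a leader's deviation gives mass to such pairs. By the bound on $\mu$, a sample from the relevant step is informative for a given arm and site with probability at most
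\[p_0\lesssim1/(CkSH).\]

\subsection{Proof of Theorem \ref{thm:lower}}

Draw $\zeta$ and the good arm of every block and site independently and uniformly.

\emph{The good arms remain hidden.}
Fix a site. Let $\Lambda_i$ be the likelihood ratio of ``arm $i$ is good'' against ``arm $i$ is not good'', computed from the samples informative for $i$. The likelihood of $\theta$ factorizes over sites and blocks. The posterior probability that $i$ is good is therefore $\Lambda_i/\sum_{i'}\Lambda_{i'}$, with the sum over its block.

Given $\theta$, the variable $\log\Lambda_i$ is a sum of $n$ i.i.d.\ terms. Each term is $0$ or $-\log(1\pm2\Delta)$, so its absolute value is at most $4\Delta$. Given that the sample is informative, its mean is plus or minus a Bernoulli divergence of order $\Delta^2$. Thus its mean and second moment are both $O(p_0\Delta^2)$. Put $x=\log(160k)$. Bernstein's inequality and the assumptions on $n$ and $\epsilon$ give, with probability at least $1-2e^{-x}$,
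\[|\log\Lambda_i|\lesssim np_0\Delta^2+\sqrt{np_0\Delta^2x}+\Delta x\lesssim\sqrt{c_2}.\]
Take $c_2$ small enough that this bound is at most $1/3$. With probability at least $0.9$, it holds for all $8k$ arms at the site. On that event every posterior probability there is at most $e^{2/3}/8<1/4$.

Let $P$ be the probability that $\out$ selects a good arm, averaged over the sites. Given the data, $\out$ is independent of $\theta$, and each joint action selects at most one arm. Hence $\E P\le1/4+1/10$. By Markov's inequality, $P\le9/20$ with probability at least $2/9$.

\emph{The leaders' gains.}
Let $y$ be the probability of entry under $\out$, and suppose $P\le9/20$. Consider a leader who plays $1$ at step $1$ and plays $0$ afterwards. On the event that $\out$ would have produced entry, it loses nothing in expectation. On the complementary event it gains at least $T\Delta(1/2-P)\ge3\epsilon$. So every leader has gain at least $3\epsilon(1-y)$.

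\emph{The watcher's gain.}
Let $z$ be the probability that the watcher plays a nonzero action at step $1$. Its gain is $y(1-z)/2$ if $\zeta=1$, and $yz/2$ if $\zeta=0$. One of these is at least $y/4$, and $\zeta$ is independent of $(\theta,\out)$.

Both bounds therefore hold together with probability at least $1/9$. On that event, for small $c_2$,
\[\Gap_\infty(\out)\ge\max\{y/4,\,3\epsilon(1-y)\}\ge\epsilon,\qquad\Gap(\out)\ge\frac y4+3m_0\epsilon(1-y)\ge\min\{1/4,\,3m_0\epsilon\}.\]
In case (i), $3m_0\ge m$. The probability bound holds on average over $(\theta,\zeta)$, so it holds for some game in the family. \qed

\end{document}
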